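# Deterministic Construction of ℓ_p Sections of ℓ_r^n with Optimal Distortion for 1 < r < p < 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $1<r<p<2$ and every $0<\epsilon\le 1/2$, we construct in deterministic $\mathrm{poly}(n)$ time a subspace of $\mathbb R^n$ of dimension at least $(1-\epsilon)n$ on which the distortion between the $\ell_r$ and $\ell_p$ norms is
$$O\Big(\min\{n,\epsilon^{-r/(2-r)}\}^{1/r-1/p}\Big).$$
This is optimal up to a factor depending only on $r$ and $p$. It matches the bound Gluskin obtained with random subspaces. The construction is also optimal up to a constant at the Euclidean endpoint $p=2$, provided that $\epsilon\le n^{-\gamma}$ for a fixed $\gamma>0$.

For $r\le1$ and fixed $p\in(r,2)$ we obtain distortion $O(\epsilon^{-1}\log^2(1/\epsilon))^{1/r-1/p}$, in time $\mathrm{poly}(n)\exp(\mathrm{poly}(1/\epsilon))$. This exceeds the optimum by one logarithm inside the parentheses. Karnin's construction, which takes the latter running time, gives $\epsilon^{-O(1/(rp(2-p)))}$.

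## 1 Introduction

How close can the $\ell_r$ and $\ell_p$ norms be on a subspace of $\mathbb R^n$ of codimension $\epsilon n$? For $0<r<p\le2$ the answer is known up to constant factors. Kashin [Kas77] showed that the distortion can be bounded in terms of $\epsilon$ alone. Its exact order was found by Gluskin [Glu83] for $r>1$, by Garnaev and Gluskin [GG84] for $r=1$, and by Foucart, Pajor, Rauhut and Ullrich [FPRU10] for $r<1$. In approximation theory these results are stated as estimates of the Gelfand widths of the $\ell_r^n$ ball. In all of them the subspace is chosen at random.

Deterministic constructions have been much weaker. For $r=1$ and $p=2$, Guruswami, Lee and Razborov [GLR10] achieve distortion $(\epsilon^{-1}\log\log n)^{O(\log\log n)}$. Constant distortion at constant $\epsilon$ is a well known open problem (see [Bha26] for a recent discussion). For $p<2$, Karnin [Kar10] removed the dependence on $n$. His distortion is a power of $1/\epsilon$ whose exponent tends to infinity as $p\to2$, and his running time is exponential in a power of $1/\epsilon$.

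Guruswami, Manohar and Mosheiff [GMM22] later gave explicit matrices with the stronger $\ell_p$ restricted isometry property, for $p$ below an absolute constant less than 2. Their distortion is also a large power of $1/\epsilon$. Explicit Euclidean restricted isometries with $m$ rows currently reach only sparsity $m^{2/3-o(1)}$ [KM26].

We show that for $1<r<p<2$ randomness is not needed to attain the exact order, whatever the codimension. We know of no earlier deterministic construction with this property. Table 1 compares the bounds.

**Table 1.** Subspaces of codimension $\epsilon n$. Here $r,p,\gamma$ are fixed and $H=\min\{n,\epsilon^{-r/(2-r)}\}$.

| Range | Distortion | Construction | Paper |
|---|---|---|---|
| $1<r<p\le2$ | $\Theta(H^{1/r-1/p})$ | random | [Glu83] |
| $r\le1$, $r<p\le 2$ | $\Theta(\min\{n,\epsilon^{-1}\log\frac1\epsilon\}^{1/r-1/p})$ | random | [GG84, FPRU10] |
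| $r=1$, $p=2$ | $(\epsilon^{-1}\log\log n)^{O(\log\log n)}$ | $\mathrm{poly}(n)$ | [GLR10] |
| $0<r<p<2$ | $\epsilon^{-O(1/(rp(2-p)))}$ | $\mathrm{poly}(n)e^{\mathrm{poly}(1/\epsilon)}$ | [Kar10] |
| $1<r<p<2$ | $\Theta(H^{1/r-1/p})$ | $\mathrm{poly}(n)$ | Theorem 1.2 |
| $1<r<p=2$, $\epsilon\le n^{-\gamma}$ | $\Theta(H^{1/r-1/2})$ | $\mathrm{poly}(n)$ | Corollary 1.3 |
| $r\le1$, $r<p<2$ | $O(\epsilon^{-1}\log^2\frac1\epsilon)^{1/r-1/p}$ | $\mathrm{poly}(n)e^{\mathrm{poly}(1/\epsilon)}$ | Theorem 1.4 |

### 1.1 Definitions and statement of the results

For $x\in\mathbb R^n$ we write $|x|_p=(\sum_i|x_i|^p)^{1/p}$, and $\|x\|_p=n^{-1/p}|x|_p$ for the normalized norm. Logarithms are to base 2.

**Definition 1.1.** *For $0<r<p$, the distortion $\Delta_{r\to p}(V)$ of a subspace $V\subseteq\mathbb R^n$ is the maximum of $\|x\|_p/\|x\|_r$ over $V\setminus\{0\}$ divided by its minimum.*

**Theorem 1.2.** *Fix $1<r<2$. There is a deterministic $\mathrm{poly}(n)$ time algorithm that, given $n\ge2$, $\epsilon\in(0,1/2]$ and $p\in(r,2]$, outputs an integer matrix $A$ with $n$ columns and at most $\epsilon n$ rows such that*
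$$\Delta_{r\to p}(\mathrm{Ker}\,A)\le C_r\,\Lambda\,H^{1/r-1/p},$$
*where*
$$H=\min\{n,\epsilon^{-r/(2-r)}\},\qquad \Lambda=\log\Big(2+\min\Big\{\frac1{2-p},\frac{\log n}{\log(1/\epsilon)}\Big\}\Big).$$
*If $p<2$, each row of $A$ has at most $(2\Lambda/\epsilon)^{C_r/(2-p)}$ non-zero entries. The constant $C_r$ and the exponent of the running time depend only on $r$.*

Every subspace of codimension at most $\epsilon n$ has distortion at least $H^{1/r-1/p}/12$ (Lemma 3.3). The theorem is therefore tight whenever $\Lambda$ is bounded, and in particular for each fixed $p<2$.

The exponent of $1/\epsilon$ is $\frac{p-r}{p(2-r)}$, which never exceeds $1/2$. The dependence of the distortion on $1/(2-p)$ is logarithmic, whereas in [Kar10] it is exponential. For fixed $p<2$ and $\epsilon$ the rows have bounded weight, as they do there.

The factor $\Lambda$ is also bounded at $p=2$ when the codimension is polynomially smaller than $n$.

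**Corollary 1.3.** *Fix $1<r<2$ and $\gamma>0$. For $1\le m\le\min\{n/2,n^{1-\gamma}\}$ one can construct in deterministic $\mathrm{poly}(n)$ time a subspace $V$ of codimension at most $m$ with*
$$\Delta_{r\to2}(V)\le C_{r,\gamma}\min\big\{n^{1/r-1/2},\sqrt{n/m}\big\}.$$
*Up to the constant, no section of $\ell_r^n$ of this codimension has smaller distortion.*

For $r\le1$ we obtain the correct exponent of $1/\epsilon$.

**Theorem 1.4.** *Fix $1<p_0<2$. Given $n$ and $\epsilon\in(0,1/2]$, one can deterministically construct an integer matrix $A$ with at most $\epsilon n$ rows, each with $\epsilon^{-O(1)}$ non-zero entries, such that*
$$\Delta_{r\to p}(\mathrm{Ker}\,A)\le G^{1/r-1/p}\qquad\text{for all }0<r\le1,\ r<p\le p_0.$$
*Either of the following can be achieved:*

*(a) $G=C_{p_0,\gamma}\,\epsilon^{-1-\gamma}$ for any fixed $\gamma>0$, in time $\mathrm{poly}(n)$;*

*(b) $G=C_{p_0}\,\epsilon^{-1}\log^2(1/\epsilon)$, in time $\mathrm{poly}(n)\exp(\mathrm{poly}(1/\epsilon))$.*

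Two gaps remain. Part (b) has one logarithm more than a random subspace. We also do not obtain constant distortion for $p=2$ at constant $\epsilon$, where Theorem 1.2 gives $O(\log\log n)$.

### 1.2 Application to Compressed Sensing

In compressed sensing one approximates $x$ from the measurements $Ax$. Let $\sigma_k(x)$ be the $|\cdot|_1$ distance from $x$ to the set of $k$-sparse vectors.

**Corollary 1.5.**

*(a) Let $r,\gamma,m$ be as in Corollary 1.3, and let $A$ be the matrix defining $V$. If $\hat x$ minimizes $|z|_r$ subject to $Az=Ax$, then*
$$|\hat x-x|_2\le C_{r,\gamma}\,n^{1-1/r}m^{-1/2}|x|_r.$$
*For $m\ge n^{2-2/r}$, no $m$ linear measurements and no decoder achieve a smaller order of error.*

*(b) Fix $1<p<2$. For $1\le k\le n$ one can construct, in deterministic time $\mathrm{poly}(n)\exp(\mathrm{poly}(n/k))$, a matrix with $O(k\log^2(2n/k))$ rows for which $\ell_1$ minimization satisfies $|\hat x-x|_p\le k^{1/p-1}\sigma_k(x)$.*

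### 1.3 Techniques

We argue by duality. Let $q=r/(r-1)$. To bound $\|x\|_p$ by $\|x\|_r$ on $\mathrm{Ker}\,A$, it is enough to approximate each sparse vector $y$ in $\ell_q$ by a vector in the row space of $A$. If $A$ has $\alpha n$ rows, we aim for an error of norm $O(\alpha^{-1/2}\|y\|_2)$. In general no better bound is possible even in the smaller norm $\|\cdot\|_2$. So the error has to be spread evenly over all the coordinates, and only a constant factor may be lost.

Suppose $y$ has about $n/K$ non-zero entries. We divide the coordinates into cells of size $K$ and use three tools.

1. A *constant* number of partitions suffices to split $y$ into pieces with at most $K^\eta$ non-zero entries per cell. The number has to be constant because each partition uses its own rows.
2. A small system of sign vectors makes the error behave, inside each cell, like a sum of independent signs. This needs only finitely many moments, so the system can be found in polynomial time.
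3. The loads of the cells may still differ by a factor $K^\eta$, which we cannot afford. We therefore let cells *share* their rows along an expander. The variance of the error in a cell becomes an average over nearby cells, and the spectral gap removes the imbalance.

The resulting matrix handles all densities between $K^{-1-\eta}$ and $K^{-1}$, and $O(\Lambda)$ such matrices suffice.

Several ingredients come from earlier work. Small sign matrices are combined with expanders in [GLW08, Kar10]. The intersection of subspaces that treat different sparsities, and the use of sum-product expansion for this problem, appear in [GLR10]. Approximating the identity by a normalized Gram matrix is familiar from the theory of linear widths [Glu83], and the even moment method from Rudin [Rud60]. Applying a condenser repeatedly to one source follows [WZ99]. The main new step is the third, together with the form of the second that it requires.

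### 1.4 Organization

Section 2 lists the results we quote. Section 3 contains elementary facts about distortion and states the property of the sign system, which is proved in Appendix A. Section 4 gives the construction and derives the results above. Section 5 constructs the partitions.

## 2 Preliminaries

For a function on any finite set, $\mathbb E$ and $\|\cdot\|_p$ refer to the uniform probability measure. We write $\langle x,y\rangle=\sum_i x_iy_i$. Input parameters are rational, and we ignore the cost of reading them.

The letter $C$ denotes constants that may change between occurrences and depend only on the parameters declared fixed. In the proof of Theorem 1.2 they do not depend on $p$.

### 2.1 Expander Graphs

The Margulis–Gabber–Galil graph exists on every square number of vertices. It is a union of 8 permutations, and its non-trivial normalized eigenvalues are at most $5\sqrt2/8<8^{-1/20}$ in absolute value (see [HLW06, Section 8]). Taking powers gives the following.

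**Lemma 2.1.** *Let $M$ be a square and $D$ a power of 8. One can compute in time $\mathrm{poly}(M,D)$ permutations $\pi_1,\dots,\pi_D$ of $[M]$ such that the operator $(Tu)(a)=D^{-1}\sum_ju(\pi_ja)$ satisfies*
$$\|T-\mathbb E\|_{2\to2}\le\lambda:=D^{-1/20}.$$

A *walk* $(v_1,\dots,v_w)$ is specified by $v_1$ and labels $j_1,\dots,j_{w-1}$, with $v_{i+1}=\pi_{j_i}v_i$. There are $MD^{w-1}$ walks. Exactly $D^{w-1}$ of them have a prescribed $i$-th vertex.

**Lemma 2.2.** *Let $\emptyset\ne I\subseteq[w]$, and let $U_i\subseteq[M]$ have density at most $\mu$ for $i\in I$. The fraction of walks with $v_i\in U_i$ for all $i\in I$ is at most $\mu(\mu+\lambda)^{|I|-1}$.*

*Proof.* Let $P_U$ denote multiplication by $1_U$. The fraction is obtained by applying $|I|-1$ operators of the form $P_UT^kP_{U'}$, $k\ge1$, to one indicator and pairing the result with another. Each operator has norm at most $\mu+\lambda$, and each indicator has norm at most $\sqrt\mu$. □

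### 2.2 Condensers and Small Euclidean Sections

**Theorem 2.3** ([Zuc07]; see also [BKSSW05]). *For every $\beta\in(0,1)$ there are $B_0$ and $\kappa>0$ with the following property. For all large $\ell$ there are polynomial time maps $F_1,\dots,F_{B_0}:\{0,1\}^\ell\to\{0,1\}^m$, with $m\ge\kappa\ell$. Whenever $X$ has min-entropy at least $\beta\ell$, the tuple $(F_i(X))_i$ is within statistical distance $1/2$ of a mixture of distributions, each of which has a component of min-entropy at least $(1-\beta)m$.*

Take $X$ uniform on a set $S$. The event $\prod_iF_i(S)$ has probability at least $1/2$ under some distribution in the mixture. Hence
$$|S|\ge2^{\beta\ell}\quad\Longrightarrow\quad\max_i|F_i(S)|\ge2^{(1-\beta)m-1}.\tag{1}$$

The next result is used only for Theorem 1.4(b).

**Theorem 2.4** ([GG84]; for sign matrices see [BDDW08]). *For every $N$ and $\beta\in(0,1/2]$ there is a sign matrix with $N$ columns and at most $\beta N$ rows such that $\|z\|_2\le(C\beta^{-1}\log(1/\beta))^{1/2}\|z\|_1$ on its kernel. Here $C$ is absolute.*

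Exhaustive search finds such a matrix in time $\exp(\mathrm{poly}(N))$. Indeed, the inequality only has to be tested at the vertices of the section of the $\ell_1$ ball by the kernel.

## 3 Distortion and Sign Systems

**Lemma 3.1.** *Let $\dim V\ge n/2$, and let $R$ be the maximum of $\|x\|_p/\|x\|_r$ on $V\setminus\{0\}$. Then $2^{-1/r}R\le\Delta_{r\to p}(V)\le R\le n^{1/r-1/p}$.*

*Proof.* The ratio always lies in $[1,n^{1/r-1/p}]$. A vertex of $V\cap[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$, so its ratio is at most $2^{1/r}$. □

All our upper bounds are proved for $R$.

**Lemma 3.2.** *Suppose $r_0<p_0$ and $\|x\|_{p_0}\le G^{1/r_0-1/p_0}\|x\|_{r_0}$. Then $\|x\|_p\le G^{1/r-1/p}\|x\|_r$ whenever $0<r<p$, $r\le r_0$ and $p\le p_0$.*

*Proof.* By Hölder's inequality, $t\mapsto\log\|x\|_{1/t}$ is convex on $(0,\infty)$. Its chord over $[1/p_0,1/r_0]$ has slope at least $-\log G$. Moving the endpoints to the right cannot decrease the slope. □

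The following lower bound is due to Gluskin (see [Glu83]). We include a short proof.

**Lemma 3.3.** *Let $1<r<p\le2$ and $\epsilon\le1/2$. Every subspace $V$ of codimension at most $\epsilon n$ satisfies $\Delta_{r\to p}(V)\ge H^{1/r-1/p}/12$.*

*Proof.* Put $k=\lceil n/H\rceil$ and $\delta=k/n$. Then $\delta\le2/H$ and $\epsilon\le\delta^{2/r-1}$.

Let $P$ be the orthogonal projection onto $V^\perp$. Its $k$ smallest diagonal entries sum to at most $\epsilon k$. Averaging over signs gives a vector $y$, equal to $\pm1$ on these coordinates and to zero elsewhere, with $\|Py\|_2^2\le\epsilon\delta\le\delta^{2/r}$.

The vector $x=y-Py$ lies in $V$ and has $\|x\|_r\le2\delta^{1/r}$. Also $\mathbb E[xy]\ge\delta/2$, so Hölder's inequality gives $\|x\|_p\ge\delta^{1/p}/2$. Thus $R\ge\frac14(H/2)^{1/r-1/p}$, and Lemma 3.1 finishes the proof. □

We now describe the low dimensional object on which the construction rests. Given vectors $g_{j,b}\in\{\pm1\}^\rho$ for $j\in[D]$ and $b\in[K]$, associate with each triple $\tau=(j,j',b')\in[D]^2\times[K]$ a function on $[K]$:
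$$\varphi_\tau(b)=\begin{cases}\rho^{-1/2}\langle g_{j,b},g_{j',b'}\rangle&(j,b)\ne(j',b'),\\0&(j,b)=(j',b').\end{cases}$$

**Theorem 3.4.** *Fix an even $Q\ge4$. Let $K$ be large, $D\le K^{1/2}$ and $K^{2/Q}\le\rho\le K$. One can find in time $\mathrm{poly}(K)$ vectors $g_{j,b}$ such that*
$$\Big\|\sum_\tau c_\tau\varphi_\tau\Big\|_Q\le C|c|_2$$
*for every real vector $c$ with at most $K^{1/(4Q)}$ non-zero entries.*

## 4 The Construction and Its Properties

We use the following partitions, which are constructed in Section 5.

**Theorem 4.1.** *For every $\eta\in(0,1)$ there are $B$ and $K_*$ such that the following holds for all integers $n\ge K\ge K_*$. One can compute in time $\mathrm{poly}(n)$ a list of $B$ partitions of $[n]$, each into at most $3n/K$ cells of size at most $K$. Every $S\subseteq[n]$ with $|S|\le n/K$ is a disjoint union $S_1\cup\dots\cup S_B$, where $S_i$ has at most $K^\eta$ points in each cell of the $i$-th partition.*

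### 4.1 One Scale

**Proposition 4.2.** *Fix an even $Q\ge4$ and put $\eta=1/(120Q^2)$. Let $K$ be an integer with $C\le K\le n$, and let $K^{-1+2/Q}\le\alpha\le1$. One can construct in time $\mathrm{poly}(n)$ an integer matrix $A_{K,\alpha}$ with at most $C\alpha n$ rows, each with at most $K^2$ non-zero entries, that has the following property.*

*For every $y\in\mathbb R^n$ with at most $n/K$ non-zero entries there is $e\in\mathbb R^n$ such that $y-e$ lies in the row space of $A_{K,\alpha}$ and*
$$\|e\|_Q\le C\alpha^{-1/2}\big(\|y\|_2+K^{-1/2-\eta}\|y\|_\infty\big),\tag{2}$$
$$\|e\|_t\le C\alpha^{-1/2}K^{-(1-\eta)(1/2-1/t)}\|y\|_t\qquad(2\le t\le Q).\tag{3}$$

*Proof.* We build one matrix for each partition of Theorem 4.1 and stack them. The vector $y$ is a sum of $B$ restrictions of itself, one suited to each partition. Since $B$ is constant, it suffices to treat one partition and a vector $y$ with at most $K^\eta$ non-zero entries in each cell.

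*The matrix.* Let $M$ be the least square that is at least the number of cells. Then $n\le MK\le12n$. Embed $[n]$ in $[M]\times[K]$ so that the first coordinate names the cell, and extend $y$ by zero. We work on $[M]\times[K]$ and delete the extra columns at the end. The deletion increases the normalized norms of $e$ by a factor of at most 12.

Let $D$ be the largest power of 8 not exceeding $K^{1/(16Q)}$, and let $\rho=\lceil\alpha K\rceil$. Take the permutations $\pi_j$ from Lemma 2.1 and the vectors $g_{j,b}$ from Theorem 3.4. With $f_1,\dots,f_M$ the standard basis of $\mathbb R^M$, define column $(a,b)$ of the matrix $W$ to be
$$\sum_{j=1}^Df_{\pi_ja}\otimes g_{j,b}\ \in\ \mathbb R^M\otimes\mathbb R^\rho.$$
There are $M\rho\le24\alpha n$ rows. Each meets at most $D$ cells, and so has at most $DK\le K^2$ non-zero entries.

*The error in one cell.* Set $e=y-(D\rho)^{-1}W^{\mathsf T}Wy$. By the definition of $W$,
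$$(W^{\mathsf T}Wy)(a,b)=\sum_{j,j',b'}y(\pi_{j'}^{-1}\pi_ja,\,b')\,\langle g_{j,b},g_{j',b'}\rangle.$$
The terms with $(j',b')=(j,b)$ contribute exactly $D\rho\,y(a,b)$. Therefore
$$e(a,\cdot)=-\frac1{D\sqrt\rho}\sum_\tau c^a_\tau\varphi_\tau,\qquad c^a_{(j,j',b')}=y(\pi_{j'}^{-1}\pi_ja,\,b').$$
The vector $c^a$ has at most $D^2K^\eta\le K^{1/(4Q)}$ non-zero entries.

Put $u(a)=\sum_by(a,b)^2$ and $v=TT^*u$. Then $|c^a|_2^2=D^2v(a)$, so Theorem 3.4 gives
$$\|e(a,\cdot)\|_Q\le C\rho^{-1/2}v(a)^{1/2}\qquad\text{for every }a.\tag{4}$$

*Proof of (2).* Since $0\le u\le\|u\|_\infty$ and $TT^*$ is an averaging operator, $\|v-\mathbb Eu\|_\infty\le\|u\|_\infty$. Lemma 2.1 gives $\|v-\mathbb Eu\|_2\le\lambda^2\|u\|_\infty$. As $Q/2\ge2$, these two bounds imply
$$\|v\|_{Q/2}\le\mathbb Eu+\lambda^{8/Q}\|u\|_\infty.$$
The quantities on the right satisfy
$$\mathbb Eu=K\|y\|_2^2,\qquad\|u\|_\infty\le K^\eta\|y\|_\infty^2,\qquad\lambda^{8/Q}=D^{-2/(5Q)}\le CK^{-3\eta}.$$
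Averaging the $Q$-th power of (4) over $a$, we get
$$\|e\|_Q^2\le C\rho^{-1}\|v\|_{Q/2}\le C\frac K\rho\big(\|y\|_2^2+K^{-1-2\eta}\|y\|_\infty^2\big).$$
This is (2).

*Proof of (3).* Inequality (4) remains true with $\|\cdot\|_t$ on the left. By Jensen's inequality, and then Hölder's inequality inside each cell,
$$\mathbb Ev^{t/2}\le\mathbb Eu^{t/2}\le K^{\eta(t/2-1)}K\|y\|_t^t.$$
Hence $\|e\|_t\le C\rho^{-1/2}K^{\eta(1/2-1/t)+1/t}\|y\|_t$, which is (3). □

### 4.2 All Scales

*Proof of Theorem 1.2.* By Lemma 3.1 it suffices to prove
$$\|x\|_p\le C\Lambda\,\epsilon^{-\theta}\|x\|_r\quad\text{on }\mathrm{Ker}\,A,\qquad\theta=\frac r{2-r}\Big(\frac1r-\frac1p\Big)\le\frac12.\tag{5}$$
If $\epsilon<1/n$, this holds on all of $\mathbb R^n$. So assume $\epsilon\ge1/n$.

Let $q=r/(r-1)$ and $t=p/(p-1)$, so that $2\le t<q$. Let $Q$ be the least even integer with $Q\ge q$, and let $\eta$ be as in Proposition 4.2. Put
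$$L=\min\Big\{\frac1{2-p},\frac{\log n}{\log(1/\epsilon)}\Big\}.$$
Let $J$ be the least positive integer with $(1+\eta)^J\ge8L$. Then $J\le C\Lambda$. For a large constant $C_1$ define
$$\alpha=\frac\epsilon{C_1J},\qquad K_0=\lceil\alpha^{-r/(2-r)}\rceil,\qquad K_{j+1}=\lceil K_j^{1+\eta}\rceil.$$

We have $K_j\ge1/\alpha\ge C_1$ and $\alpha\ge K_0^{-1+2/q}\ge K_j^{-1+2/Q}$. So Proposition 4.2 applies whenever $K_j\le n$. Let $A$ be the stack of the matrices $A_{K_j,\alpha}$ over those $0\le j\le J$ with $K_j\le n$. It has at most $(J+1)C\alpha n\le\epsilon n$ rows.

Since $\log K_{j+1}\le(1+\eta)\log K_j+1$, we have $\log K_J\le C(1+L)\log(2\Lambda/\epsilon)$. This gives the stated bound on the row weight.

Let $x\in\mathrm{Ker}\,A$. Choose $y$ with $\|y\|_t=1$ and $\mathbb E[xy]=\|x\|_p$. Write
$$y=y^{\rm low}+y^{(0)}+\dots+y^{(J)},$$
where the pieces are restrictions of $y$:

- $y^{\rm low}$ keeps the coordinates with $|y_i|^t\le K_0$;
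- $y^{(j)}$, for $j<J$, keeps those with $K_j<|y_i|^t\le K_{j+1}$;
- $y^{(J)}$ keeps those with $|y_i|^t>K_J$.

By Markov's inequality, $y^{(j)}$ has at most $n/K_j$ non-zero entries. If $K_j>n$ it vanishes, and we put $e^{(j)}=0$. Otherwise let $e^{(j)}$ be given by Proposition 4.2. In both cases $\mathbb E[xy^{(j)}]=\mathbb E[xe^{(j)}]$. Hölder's inequality now gives
$$\|x\|_p\le\|x\|_r\Big(\|y^{\rm low}\|_q+\sum_{j<J}\|e^{(j)}\|_Q\Big)+\|x\|_p\|e^{(J)}\|_t.\tag{6}$$

*Small coordinates.* We have $\mathbb E|y^{\rm low}|^q\le K_0^{(q-t)/t}$. Hence $\|y^{\rm low}\|_q\le K_0^{1/t-1/q}=K_0^{1/r-1/p}$.

*Intermediate coordinates.* If $|y_i|^t>K_0$, then $y_i^2\le K_0^{2/t-1}|y_i|^t$. The pieces have disjoint supports, so by Cauchy–Schwarz,
$$\sum_{j<J}\|y^{(j)}\|_2\le\sqrt J\,K_0^{1/t-1/2}.$$
For $j<J$ we also have
$$K_j^{-1/2-\eta}\|y^{(j)}\|_\infty\le K_j^{-1/2-\eta}K_{j+1}^{1/2}K_0^{1/t-1/2}\le2K_j^{-\eta/2}K_0^{1/t-1/2}.$$
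The sum $\sum_jK_j^{-\eta/2}$ is bounded by a constant, because $K_j\ge2^{(1+\eta)^j}$. Finally, $\alpha^{-1/2}\le K_0^{1/r-1/2}$ and $1/t-1/2=1/2-1/p$. So (2) yields
$$\sum_{j<J}\|e^{(j)}\|_Q\le C\sqrt J\,K_0^{1/r-1/p}.$$

*Large coordinates.* Note that $K_J\ge K_0^{8L}$ and $K_0\ge1/\alpha\ge1/\epsilon$. If $L=\log n/\log(1/\epsilon)$, then $K_J>n$ and $e^{(J)}=0$. Otherwise $L=1/(2-p)$. Since $(1-\eta)(1/2-1/t)\ge(2-p)/8$, inequality (3) gives
$$\|e^{(J)}\|_t\le C\alpha^{-1/2}K_0^{-1}\le C\alpha^{1/2}\le\tfrac12$$
once $C_1$ is large.

Substituting the three estimates in (6) gives $\|x\|_p\le C\sqrt J\,K_0^{1/r-1/p}\|x\|_r$. Since
$$K_0^{1/r-1/p}\le2(C_1J/\epsilon)^\theta\le C\sqrt J\,\epsilon^{-\theta},$$
we obtain (5). □

Corollary 1.3 is the case $p=2$, $\epsilon=m/n$, combined with Lemma 3.3. In that case $\Lambda\le\log(2+1/\gamma)$.

### 4.3 The Range $r\le1$

*Proof of Theorem 1.4.* For (a), choose $r_0\in(1,p_0)$ with $r_0/(2-r_0)\le1+\gamma$. Apply (5) to the pair $(r_0,p_0)$, and then apply Lemma 3.2.

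For (b), Lemma 3.2 reduces the claim to $r=1$ and $p=p_0$. Put $p_1=(p+2)/2$. By the proof of (a) with $\gamma=1$, we can use $\epsilon n/2$ rows to ensure that
$$\|x\|_{p_1}\le C\epsilon^{-1}\|x\|_1.\tag{7}$$

We now add local constraints along expander walks. Fix a power $D$ of 8 with $\lambda\le1/32$. Let $w=2\lceil C_2\log(1/\epsilon)\rceil$ for a large constant $C_2$, and let $N=D^{w-1}=\epsilon^{-O(1)}$. If $n\le N$, Theorem 2.4 and Lemma 3.2 alone give the result.

Otherwise choose a square $M$ with $n\le MN\le4n$. Embed $[n]$ in the set of walks with $w$ vertices, extending vectors by zero. For $i\in[w]$ and $a\in[M]$, the $N$ walks with $v_i=a$ form a cell. On every cell impose the equations of Theorem 2.4 with $\beta=\epsilon/(8w)$. This takes at most $wM\beta N\le\epsilon n/2$ rows. By Lemma 3.2, the restriction $z$ of a kernel vector to a cell satisfies
$$\|z\|_p\le G_0^{1-1/p}\|z\|_1,\qquad G_0=C\beta^{-1}\log(1/\beta)\le C\epsilon^{-1}\log^2(1/\epsilon).$$

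Let $x$ be a kernel vector with $\|x\|_1=1$. Call a cell *heavy* if the average of $|x|$ on it exceeds 32. For each $i$, at most a $1/32$ fraction of the cells are heavy. Let $Z$ be the set of walks that lie in at least $w/2$ heavy cells. By Lemma 2.2 its density is at most $2^w16^{-w/2}=2^{-w}$. Hölder's inequality and (7) give
$$\|x1_Z\|_p\le(4\cdot2^{-w})^{1/p-1/p_1}C\epsilon^{-1}\le1$$
if $C_2$ is large.

Every walk outside $Z$ lies in at least $w/2$ cells that are not heavy. Summing the local inequality over those cells,
$$\frac w2\sum_{i\notin Z}|x_i|^p\le wMN\,G_0^{p-1}32^p.$$
Together these bounds give $\|x\|_p\le CG_0^{1-1/p}$. □

*Proof of Corollary 1.5.* In (a), the vector $\hat x-x$ lies in $V$ and has $|\hat x-x|_r\le2|x|_r$. So the error bound follows from (5). The lower bound follows from Lemmas 3.1 and 3.3, because a kernel vector and its negative have the same measurements.

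For (b) we use [Kar10, Appendix B], which adapts [KT07]. It shows that the stated guarantee holds if $\|x\|_p\le G^{1-1/p}\|x\|_1$ on the kernel and $k\le4^{-p/(p-1)}n/G$. Apply Theorem 1.4(b) with $\epsilon=C(k/n)\log^2(2n/k)$. If this value exceeds $1/2$, use the identity matrix. □

## 5 Analysis of the Partitions

### 5.1 Separating Families

**Definition 5.1.** *Maps $h_1,\dots,h_B$ on a set $U$ are $(k,s)$-separating if every $S\subseteq U$ with $|S|\le k$ is a disjoint union $S_1\cup\dots\cup S_B$, where each fibre of $h_i$ contains at most $s$ points of $S_i$. The family has range $R$ if each map takes at most $R$ values.*

Such families can be composed. Suppose $(h_i)$ is $(k,s)$-separating, and each fibre of each $h_i$ carries an $(s,s')$-separating family $(h'_{i'})$. Then the pairs $(h_i,h'_{i'})$ are $(k,s')$-separating. The numbers of maps multiply, and so do the ranges.

**Lemma 5.2.** *Suppose that for every $S$ with $s<|S|\le k$, some fibre of some $h_i$ contains at least one and at most $s$ points of $S$. Then the family is $(k,2s)$-separating.*

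*Proof.* Move the points of such a fibre from $S$ to $S_i$, and repeat. A fibre that has been emptied is never chosen again. When at most $s$ points remain, add them to $S_1$. □

**Lemma 5.3.** *Fix $\zeta\in(0,1)$. For large $N$ and $1\le k\le N$, one can compute in time $\mathrm{poly}(N)$ a $(k,N^\zeta)$-separating family of $O_\zeta(1)$ maps on $[N]$ with range $kN^\zeta$.*

*Proof.* Embed $[N]$ in $\{0,1\}^\ell$ with $\ell=\lceil\log N\rceil$. Take the maps of Theorem 2.3 with $\beta=\zeta/4$. Applying (1) to a set of size $\lceil2^{\beta\ell}\rceil$ shows that $m\le2\beta\ell$ for large $\ell$.

For any $k'$, inequality (1) verifies the hypothesis of Lemma 5.2 for sets of size at most $k'$, with $s=\max\{2^{\beta\ell},k'2^{1-(1-\beta)m}\}$. We may assume $\beta m\ge2$. So the maps $F_i$ are
$$\big(k',\ \max\{2^{\beta\ell+1},\,k'2^{-(1-2\beta)m}\}\big)\text{-separating}.$$

Compose $d=\lceil(\log k)/m\rceil\le1/\kappa+1$ copies of this family, each time restricting the same maps to the current fibres. The result has $B_0^d$ maps and range $2^{dm}\le k2^{2\beta\ell}$. Since $2^{dm}\ge k$, it is $(k,s')$-separating with
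$$s'=\max\{2^{\beta\ell+1},k^{2\beta}\}\le2^{2\beta\ell}.$$
Finally, $2^{2\beta\ell}\le(2N)^{\zeta/2}\le N^\zeta$. □

### 5.2 The Proof

The losses in Lemma 5.3 are powers of the size of the universe. We first use walks to reduce that size to a power of $K$.

*Proof of Theorem 4.1.* Let $w=\lceil4/\eta\rceil$. Let $D$ be the least power of 8 with $\lambda=D^{-1/20}\le K^{-1/w}/4$, and put $N=D^{w-1}$. For large $K$ we have $K^{10}\le N\le K^{20}$. Set $\zeta=\eta/80$, so that $N^\zeta\le K^{\eta/4}$.

We claim that there is an $(n/K,K^{\eta/4})$-separating family of $O_\eta(1)$ maps on $[n]$ with range $32(n/K)K^{\eta/2}$. If $n\le N$, this is Lemma 5.3 with $k=n/K$.

Otherwise choose a square $M$ with $n\le MN\le4n$, and embed $[n]$ in the set of walks with $w$ vertices. Let $h_i$ return the $i$-th vertex, and put $s=4NK^{-1+1/w}$.

Suppose $S$ is non-empty, $|S|\le n/K$, and every fibre that meets $S$ contains more than $s$ of its points. Then each set $h_i(S)$ has density at most
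$$\mu:=\frac{|S|}{sM}\le\frac{K^{-1/w}}4.$$
Lemma 2.2 gives
$$\frac{\mu s}N=\frac{|S|}{MN}\le\mu(\mu+\lambda)^{w-1}\le\mu K^{-1+1/w},$$
which contradicts the choice of $s$. By Lemma 5.2, the maps $h_i$ are therefore $(n/K,2s)$-separating.

Each fibre has at most $N$ points, and $1\le2s\le N$ for large $K$. Compose with the family of Lemma 5.3 for $k=2s$. The range is at most $2sMN^\zeta\le32(n/K)K^{\eta/2}$, which proves the claim.

Now merge the values of each map in groups of at most $\lceil32K^{\eta/2}\rceil$, leaving at most $\lceil n/K\rceil\le2n/K$ values. The bound on the number of points of $S_i$ in a fibre becomes $33K^{3\eta/4}\le K^\eta$.

Finally, cut every fibre into cells of size $K$ and at most one smaller cell. This produces at most $3n/K$ cells and does not increase the bound. □

## A The Low Dimensional Sign System

We prove Theorem 3.4. Put $\sigma=K^{1/(4Q)}$.

Let $h_1,\dots,h_D$ be auxiliary independent uniform vectors in $\{\pm1\}^\rho$. For $\tau=(j,j',b')$ set
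$$\psi_\tau=\rho^{-1/2}\langle h_j,g_{j',b'}\rangle.$$
For a tuple $\boldsymbol\tau=(\tau_1,\dots,\tau_Q)$, with repetitions allowed, define
$$Z_{\boldsymbol\tau}=\frac1K\sum_{b=1}^K\prod_{i=1}^Q\varphi_{\tau_i}(b)-\mathbb E_h\prod_{i=1}^Q\psi_{\tau_i}.$$
This is a polynomial of degree at most $2Q$ in the entries of the vectors $g_{j,b}$. We look for vectors that satisfy
$$|\langle g_{j,b},g_{j',b'}\rangle|\le\rho/\sigma\qquad\text{for all }(j,b)\ne(j',b'),\tag{8}$$
$$|Z_{\boldsymbol\tau}|\le\sigma^{-Q/2}=K^{-1/8}\qquad\text{for all }\boldsymbol\tau.\tag{9}$$

**Lemma A.1.** *Conditions (8) and (9) imply the inequality of Theorem 3.4.*

*Proof.* Let $c$ have at most $\sigma$ non-zero entries. Write $c_j$ for its part with first index $j$, and put $z_j=\sum_{j',b'}c_{(j,j',b')}g_{j',b'}$. By (8),
$$|z_j|_2^2\le\rho|c_j|_2^2+(\rho/\sigma)|c_j|_1^2\le2\rho|c_j|_2^2.$$
Since $\sum_\tau c_\tau\psi_\tau=\rho^{-1/2}\sum_j\langle h_j,z_j\rangle$, Khintchine's inequality gives
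$$\mathbb E_h\Big(\sum_\tau c_\tau\psi_\tau\Big)^Q\le(2Q)^{Q/2}|c|_2^Q.$$
Expand the $Q$-th powers and compare them term by term using (9). As $|c|_1\le\sqrt\sigma\,|c|_2$,
$$\Big\|\sum_\tau c_\tau\varphi_\tau\Big\|_Q^Q\le(2Q)^{Q/2}|c|_2^Q+\sigma^{-Q/2}|c|_1^Q\le\big((2Q)^{Q/2}+1\big)|c|_2^Q.\qquad\square$$

**Lemma A.2.** *Suppose the $DK\rho$ entries of the vectors $g_{j,b}$ are $16Q^2$-wise independent uniform signs. Then (8) and (9) hold with positive probability for large $K$.*

*Proof.* We use only the $8Q$-th moments of polynomials of degree at most $2Q$. These are the same as under full independence, so we compute them under full independence.

By Khintchine's and Markov's inequalities, one instance of (8) fails with probability at most $C(\sigma/\sqrt\rho)^{8Q}\le CK^{-6}$. There are at most $(DK)^2\le K^3$ instances.

Next fix $\boldsymbol\tau$, and let $I\subseteq[K]$ be the set of third indices of its triples. Then $|I|\le Q$. Write $Z_{\boldsymbol\tau}=K^{-1}\sum_bY_b$, where
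$$Y_b=\prod_i\varphi_{\tau_i}(b)-\mathbb E_h\prod_i\psi_{\tau_i}.$$
Each $\varphi_\tau(b)$ and each $\psi_\tau$ is either zero or distributed as a normalized sum of $\rho$ independent signs. So Hölder's and Khintchine's inequalities give $\mathbb E|Y_b|^{8Q}\le C$ for all $b$.

Condition on all the vectors $g_{j,b'}$ with $b'\in I$. For $b\notin I$, the tuples $(g_{1,b},\dots,g_{D,b})$ are independent copies of $(h_1,\dots,h_D)$. The variables $Y_b$ with $b\notin I$ are therefore conditionally independent with mean zero. Applying the Marcinkiewicz–Zygmund inequality conditionally and then averaging,
$$\mathbb E\Big|\sum_{b\notin I}Y_b\Big|^{8Q}\le C\,\mathbb E\Big(\sum_{b\notin I}Y_b^2\Big)^{4Q}\le CK^{4Q}.$$
Adding the at most $Q$ remaining terms gives $\mathbb E|Z_{\boldsymbol\tau}|^{8Q}\le CK^{-4Q}$.

Hence one instance of (9) fails with probability at most $CK^{-3Q}$. There are at most $(D^2K)^Q\le K^{2Q}$ instances. The total failure probability is $O(K^{-3}+K^{-Q})$, which is less than 1 for large $K$. □

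There is an explicit $16Q^2$-wise independent sample space of size $\mathrm{poly}(K)$ [ABI86]. For each of its points, conditions (8) and (9) can be checked exactly in time $\mathrm{poly}(K)$. In particular, the expectation over $h$ expands into $\rho^Q$ expectations of monomials in independent signs, each equal to 0 or 1. Searching the sample space and applying Lemma A.1 proves Theorem 3.4. □
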